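\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\zP}{z^{\mathsf{P}}}
\newcommand{\uP}{u^{\mathsf{P}}}
\newcommand{\lP}{\lambda^{\mathsf{P}}}
\newcommand{\tz}{\tilde z}
\newcommand{\hPsi}{\widehat{\Psi}}
\newcommand{\me}{\mu^e_\Psi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\intercal}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }

\title{A Short Proof of the Tracking Bound for Online Feedback Optimization\\ with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

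\begin{document}
\maketitle

\begin{abstract}
Online feedback optimization (OFO) controls a plant by running an optimization algorithm on its measured outputs. Lauand and Dall'Anese bounded the steady-state mean-square error of a primal-dual OFO algorithm when the noise distribution depends on the input and the dual constraint sets are replaced by surrogates. We give a short, self-contained proof of their theorem, with the same constants and the same range of step-sizes. The surrogate sets are handled by adding two variational inequalities and completing a square. The motion of the target is handled by taking a single upper limit. The argument also sharpens the bound: the surrogate term is quadratic, rather than linear, in the mismatch between the sets.
\end{abstract}

\section{Introduction}
\label{s:intro}

In online feedback optimization (OFO), an iterative algorithm runs in closed loop with a physical system, and measurements stand in for an unavailable model \cite{BDS19,HHBHD24}. This paper concerns the main theorem of Lauand and Dall'Anese \cite{LD26}, which covers systems whose random parameters react to the control input.

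The system has input $u_n\in\R^d$ and output
\[
y_n=h^{(n)}(u_n,\Phi_n):=Fu_n+G\Phi_n+Dr_n ,
\]
where $\{r_n\}$ is a deterministic disturbance and the random vector $\Phi_n$ has law $\cD(u_n)$. The problem at time $n$ is
\begin{equation}
\min_{u\in\cU^{(n)}}\E_{\Phi\sim\cD(u)}\big[g_y^{(n)}(y)+g_u^{(n)}(u,\Phi)\big]
\quad\text{subject to}\quad
\E_{\Phi\sim\cD(u)}\big[g_\Xi^{(n)}(y)\big]\le 0 ,
\label{e:problem}
\end{equation}
in which $y=h^{(n)}(u,\Phi)$ and $g_\Xi^{(n)}$ has components $g_\Xi^{i,(n)}$, $1\le i\le M$. For $z=(u,\lambda)$ and fixed $\mu,\eta>0$, the regularized Lagrangian is
\[
\cL^{(n)}(z,\Phi)=g_y^{(n)}(y)+g_u^{(n)}(u,\Phi)+\lambda^\tr g_\Xi^{(n)}(y)+\tfrac12\mu\|u\|^2-\tfrac12\eta\|\lambda\|^2 .
\]
Given a dual constraint set $\Lambda^{(n)}$, a point $\zP_n=(\uP_n,\lP_n)$ is \emph{performatively stable} if it is a saddle point of $z\mapsto\E_{\Phi\sim\cD(\uP_n)}[\cL^{(n)}(z,\Phi)]$ on $\cU^{(n)}\times\Lambda^{(n)}$. These are the points to be tracked.

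To describe the algorithm, let $J^{(n)}$ be the Jacobian of $g_\Xi^{(n)}$, regard $y$ as a free variable, and put
\[
V^{(n)}(z,\Phi,y):=
\begin{bmatrix}
F^\tr\big[\nabla g_y^{(n)}(y)+J^{(n)}(y)^\tr\lambda\big]+\nabla_ug_u^{(n)}(u,\Phi)+\mu u\\[2pt]
\eta\lambda-g_\Xi^{(n)}(y)
\end{bmatrix}.
\]
The saddle gradient $(\nabla_u\cL^{(n)},-\nabla_\lambda\cL^{(n)})$ is $\nabla\Psi^{(n)}(z,\Phi):=V^{(n)}(z,\Phi,h^{(n)}(u,\Phi))$. The controller has only a measurement $\hat y_n$ of $y_n$ and a surrogate $\cH^{(n)}$ for $\Lambda^{(n)}$. With step-size $\alpha>0$, it runs
\begin{equation}
z_{n+1}=\Proj_{\cU^{(n)}\times\cH^{(n)}}\big\{z_n-\alpha\nabla\hPsi^{(n)}\big\},
\qquad
\nabla\hPsi^{(n)}:=V^{(n)}(z_n,\Phi_n,\hat y_n).
\label{e:alg}
\end{equation}
The target $\zP_n$ may lie outside the set onto which \eqref{e:alg} projects. Nevertheless, \cite[Thm.~2.5]{LD26} asserts that
\begin{equation}
\begin{aligned}
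\limsup_{N\to\infty}\E[\|z_N-\zP_N\|^2]
\le{}&\alpha\rho_a+\rho_b+\frac1\alpha\Big[\rho_c+b_\circ\frac{\rho_c}{\alpha}+\rho_d\Big]\\
&+\frac{b_\circ}{\alpha^{3/2}}\sqrt{\rho_c\Big[\alpha\rho_a+\rho_b+\frac{\rho_d}{\alpha}\Big]} .
\end{aligned}
\label{e:MSE}
\end{equation}
The constants are given in Theorem~\ref{t:main}. The terms $\rho_a,\rho_b,\rho_c,\rho_d$ account for sampling noise, measurement error, drift of the target, and the surrogate sets, in that order.

\head{Contributions:}
We prove \eqref{e:MSE} from the assumptions on the model, using only textbook facts about convexity, projections, contractions and conditional expectation. There are three simplifications.

(A) \emph{The surrogate sets cost one identity.} The proof in \cite{LD26} compares the projections onto the two dual sets, estimates the distance to an auxiliary projected point, and then transfers the estimate to $\zP_n$ (Cor.~2.4 and Lemmas~4.4 and~4.5 there). We never compare projections. Lemma~\ref{t:step} shows directly that the usual one-step inequality survives, with the squared mismatch added.

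(B) \emph{No recursion is unrolled.} In \cite{LD26} the drift produces a cross term with its own recursion (Lemma~4.6 there), which leads to two nested geometric sums. We bound the cross term by the \emph{next} tracking error. Taking upper limits then leaves one scalar quadratic inequality.

(C) \emph{One estimate supplies the constants.} The Lipschitz, variance and measurement bounds, derived separately in \cite[Lemmas~2.3, 4.1, 4.2]{LD26}, are three substitutions into one inequality for $V^{(n)}$.

\head{Relevant Literature:}
\emph{Online Feedback Optimization.} Primal-dual tracking with measurement feedback is analyzed in \cite{BDS19} for deterministic systems. That work builds on the Lipschitz continuity and strong monotonicity of the regularized saddle gradient \cite[Lemma~3.4]{KNS11}. A bound of the form \eqref{e:MSE}, without $\rho_d$, appears in \cite{LB25}. We know of no proof of \eqref{e:MSE} other than the one in \cite{LD26}.

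\emph{Optimization with Decision-Dependent Distributions.} Performative stability was introduced in \cite{PZMH20} and extended to saddle points in \cite{WD22a}. From Wood and Dall'Anese \cite{WD22a}, \cite[Lemma~2.3]{WD22b} we take the observation that the mean gradient under the induced distribution is itself strongly monotone. Short tracking proofs by contraction and the triangle inequality are given in \cite{WD22b}; see also \cite{CBD26}. They do not yield \eqref{e:MSE}: they need the target to lie in the projection set, and their noise term does not vanish with $\alpha$. Our mean-square expansion of one step is the standard one for stochastic gradient methods; see \cite[App.~A]{NFDFR22} for biased gradients and \cite{CDH21} for drift.

\emph{Variational Inequalities.} Two variational inequalities on different sets can be compared by testing each at a point near the solution of the other and adding. This device is classical in finite element analysis \cite{Falk74}. Lemma~\ref{t:step} applies it to one step of \eqref{e:alg}, with test points chosen so that no term linear in the mismatch remains.

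\section{Main Results}

\subsection{Preliminaries}

\head{Notation:}
The symbol $\|\cdot\|$ stands for the Euclidean norm or its operator norm, and $\|X\|_p:=\E[\|X\|^p]^{1/p}$. The $\sigma$-field $\cF_n$ records the history before $\Phi_n$ is drawn, so $z_n$ is $\cF_n$-measurable. The points $\zP_n$ are deterministic, and $\tz_n:=z_n-\zP_n$. Since the result is asymptotic, all estimates are stated for $n\ge2$.

The hypotheses are those of \cite{LD26}. All constants without an index $n$ are finite and independent of $n$.

\head{(A1)}
The functions $g_y^{(n)}$, $g_\Xi^{i,(n)}$ and $g_u^{(n)}(\cdot,\Phi)$ are convex and differentiable. The maps $\nabla g_y^{(n)}$ and $\nabla g_\Xi^{i,(n)}$ are $L_g$-Lipschitz, and $\nabla_ug_u^{(n)}$ is $L_g$-Lipschitz in each of its two arguments. At the origin, these three gradients and $g_\Xi^{i,(n)}$ have norm at most $b^\bullet$. Also $|g_u^{(n)}(0,\Phi)|\le b^\bullet(1+\|\Phi\|^2)$.

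\head{(A2)}
Each $\cU^{(n)}$ is convex and compact, and $\cH^{(n)}=\{\lambda\in\R_+^M:\sum_i\lambda_i\le b_\cH^{(n)}\}$ with $b_\cH^{(n)}>0$. For $n\ge1$, we have $\|u\|\le\bar b_\cU$ on $\cU^{(n)}$ and $b_\cH^{(n)}\le\bar b_\cH$.

\head{(A3)}
The distribution $\cD(u)$ is the law of $\nu(u,\gamma)$, where $\gamma$ has a fixed law $\pi$. Given $\cF_n$, the law of $\Phi_n$ is $\cD(u_n)$. For $u,u'\in\cU^{(n-1)}\cup\cU^{(n)}$,
\[
\|\nu(u,\gamma)-\nu(u',\gamma)\|_4\le L_\nu\|u-u'\|,\qquad
\|\nu(u,\gamma)\|_4\le\sigma_\Delta,\qquad
\|r_n\|\le\sigma_\Delta .
\]

\head{(A4)}
The measurements satisfy $\E[\|\hat y_n-y_n\|^4\mid\cF_n]\le\eps_m^4$.

\head{(A5)}
Problem \eqref{e:problem} has a Slater point for every $n$.

\smallskip
In \cite{LD26} the Lipschitz bound in (A3) is written for $u,u'\in\cU^{(n)}$, but it is applied to the pair $u_n\in\cU^{(n-1)}$, $\uP_n\in\cU^{(n)}$. We have stated it as it is used. Section~\ref{s:example} shows that \eqref{e:MSE} can fail if such pairs are not covered.

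As in \cite{LD26}, the true dual sets are $\Lambda^{(n)}=\{\lambda\in\R_+^M:\sum_i\lambda_i\le b_\Lambda^{(n)}\}$, with the cap chosen so that
\begin{equation}
\textstyle\sum_i\lP_{n,i}<b_\Lambda^{(n)} .
\label{e:slack}
\end{equation}
Assumption (A5) is invoked there to justify this choice, and we make no other use of it. Finally, set
\begin{gather*}
\bar b_\Lambda:=\sup_{n\ge1}b_\Lambda^{(n)},\qquad
\eps_\cH:=\sup_n\max\{b_\Lambda^{(n)}-b_\cH^{(n)},0\},\\
b^{\cU,\cH}:=\max\{\bar b_\cU,\bar b_\cH\},\qquad
b^{\cU,\cH,\Lambda}:=\max\{\bar b_\cU,\bar b_\cH,\bar b_\Lambda\},\\
b_y:=\|F\|\bar b_\cU+(\|G\|+\|D\|)\sigma_\Delta,\qquad
b_{\hPsi}:=L_g\|F\|(1+M\bar b_\cH)+\sqrt M\,[b^\bullet+L_g(2b_y+\eps_m)] .
\end{gather*}

\subsection{Analysis of the Stochastic Primal-Dual Algorithm}

The analysis is phrased in terms of the mean operator
\[
T^{(n)}(z):=\E\big[\nabla\Psi^{(n)}(z,\nu(u,\gamma))\big],\qquad z=(u,\lambda),
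\]
on the set $\cZ^{(n)}:=(\cU^{(n-1)}\times\cH^{(n-1)})\cup(\cU^{(n)}\times\Lambda^{(n)})$, which contains both $z_n$ and $\zP_n$. The first lemma introduces the constants that appear in the theorem.

\begin{lemma}
\label{t:const}
Suppose that (A1)--(A4) hold and $\bar b_\Lambda<\infty$. There are constants $L_\Psi,\sigma_\Psi<\infty$ and $\mu_\Psi>0$ such that, with $K^2:=L_\Psi^2(1+L_\nu^2)$ and $\me:=\mu_\Psi-L_\Psi L_\nu$, the following hold for all $n$ and all $z,z'\in\cZ^{(n)}$:
\begin{itemize}
\item[\rm(i)] $\|T^{(n)}(z)-T^{(n)}(z')\|\le K\|z-z'\|$;
\item[\rm(ii)] $[T^{(n)}(z)-T^{(n)}(z')]^\tr(z-z')\ge\me\|z-z'\|^2$;
\item[\rm(iii)] $\|\nabla\Psi^{(n)}(z_n,\Phi_n)-T^{(n)}(z_n)\|_2\le\sigma_\Psi$;
\item[\rm(iv)] $\|\nabla\hPsi^{(n)}-\nabla\Psi^{(n)}(z_n,\Phi_n)\|_2\le\delta:=b_{\hPsi}\eps_m$.
\end{itemize}
\end{lemma}

From now on $L_\Psi,\mu_\Psi,\sigma_\Psi$ may be \emph{any} constants satisfying (i)--(iii). This includes the constants of \cite{LD26}, as we check after the proof of the lemma.

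The second lemma is the only place where the mismatch between the dual sets enters.

\begin{lemma}
\label{t:step}
Suppose in addition that $\me>0$. Then $\zP_n$ exists and is unique. With $W_n:=\nabla\hPsi^{(n)}-T^{(n)}(\zP_n)$, every sample path satisfies
\[
\|z_{n+1}-\zP_n\|^2\le\|\tz_n-\alpha W_n\|^2+\eps_\cH^2 .
\]
\end{lemma}

Together they give \cite[Thm.~2.5]{LD26}.

\begin{theorem}
\label{t:main}
Suppose that (A1)--(A5) hold, that $\bar b_\Lambda<\infty$ and $L_\Psi L_\nu<\mu_\Psi$, and that $\|\zP_{n+1}-\zP_n\|\le\bar\psi$ for all $n$. If $0<\alpha<\me/[4L_\Psi^2(1+L_\nu^2)]$, then the iterates of \eqref{e:alg} satisfy \eqref{e:MSE} with
\begin{gather*}
\rho_a=\frac{4\sigma_\Psi^2}{\me},\qquad
\rho_b=\frac{4\alpha b_{\hPsi}^2\eps_m^2+4\sqrt2\,b_{\hPsi}\eps_m b^{\cU,\cH,\Lambda}}{\me},\\
\rho_c=\frac{\bar\psi^2}{\me},\qquad
\rho_d=\frac{\eps_\cH(\eps_\cH+4\sqrt2\,b^{\cU,\cH})}{\me},\qquad
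b_\circ=\frac4{\me}.
\end{gather*}
\end{theorem}

The proof shows that $e:=\limsup_n\|\tz_n\|_2$ satisfies
\begin{equation}
\alpha\me\,e^2\le2(\alpha\delta+\bar\psi)\,e+3\alpha^2(\sigma_\Psi^2+\delta^2)+\eps_\cH^2 ,
\label{e:quad}
\end{equation}
and \eqref{e:MSE} follows with room to spare. In \eqref{e:MSE} one may simultaneously replace $\rho_d$ by $\eps_\cH^2/\me$, delete the lone $\rho_c$ in the first bracket, and multiply the last term by $\frac12\sqrt{\alpha\me}$, which is less than $\frac14$.

\section{An Example}
\label{s:example}

This example explains the wording of (A3), and is not needed for the proofs. Take all variables scalar, $F=0$, $G=D=1$, $g_y=g_u=0$, $g_\Xi(y)=y^2-1$, $\mu=\eta=b_\cH^{(n)}=b_\Lambda^{(n)}=1$, and $\hat y_n=y_n$. For $0<t<1$ let
\[
\cU^{(n)}=\{(-1)^nt\},\qquad \nu(u,\gamma)=\operatorname{sign}(u),\qquad r_n=(-1)^{n+1}.
\]
The input $(-1)^nt$ produces the output $0$ at time $n$, so $\zP_n=((-1)^nt,0)$ and $\bar\psi=2t$. If (A3) only compared points of the same set $\cU^{(n)}$, we could take $L_\nu=\sigma_\Psi=\eps_m=\eps_\cH=0$ and fix $\alpha$ independently of $t$. The right side of \eqref{e:MSE} would then be $O(t^2)$. However, $u_n=(-1)^{n-1}t$ gives $|y_n|=2$, so $\lambda_{n+1}=\min\{1,\lambda_n+\alpha(3-\lambda_n)\}$. Hence $\|\tz_n\|\ge1$ for all large $n$.

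\section{Technical Proofs}

We drop the superscript $(n)$ from functions and operators.

\begin{proof}[Proof of Lemma~\ref{t:const}]
Put $\kappa(R):=\sqrt M(b^\bullet+L_gR)$ and $\ell(b,R):=L_g\|F\|(1+b)+\kappa(R)$. We claim that any two random triples $(z,\Phi,y)$ and $(z',\Phi',y')$ with $\sum_i|\lambda_i|\le b$ and $\|y\|_4,\|y'\|_4\le R$ satisfy
\begin{equation}
\begin{aligned}
\|V(z,\Phi,y)-V(z',\Phi',y')\|_2\le{}&\ell(b,R)\|y-y'\|_4+L_g\|\Phi-\Phi'\|_4\\
&+(L_g+\mu)\|u-u'\|_4+(\kappa(R)\|F\|+\eta)\|\lambda-\lambda'\|_4 .
\end{aligned}
\label{e:V}
\end{equation}
By (A1), every term of $V$ is globally Lipschitz except possibly $g_\Xi(y)$ and $F^\tr J(y)^\tr\lambda$. For these two, let $y^t=y'+t(y-y')$ and write
\begin{align*}
g_\Xi(y)-g_\Xi(y')&=\textstyle\int_0^1J(y^t)(y-y')\,dt,\\
J(y)^\tr\lambda-J(y')^\tr\lambda'&=\textstyle\sum_i\lambda_i[\nabla g_\Xi^i(y)-\nabla g_\Xi^i(y')]+J(y')^\tr(\lambda-\lambda').
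\end{align*}
Each row of $J(y^t)$ has norm at most $b^\bullet+L_g\|y^t\|$, so $\|J(y^t)\|_4\le\kappa(R)$ for $0\le t\le1$. By H\"older's inequality, the two lines have $L_2$ norms at most $\kappa(R)\|y-y'\|_4$ and $bL_g\|y-y'\|_4+\kappa(R)\|\lambda-\lambda'\|_4$. Adding the Lipschitz terms proves \eqref{e:V}.

We apply \eqref{e:V} three times, noting that $\|h(u,\Phi)\|_4\le b_y$ whenever $\|u\|\le\bar b_\cU$ and $\|\Phi\|_4\le\sigma_\Delta$.

\emph{Part (iv).} Compare $(z_n,\Phi_n,\hat y_n)$ with $(z_n,\Phi_n,y_n)$, and use $\ell(\bar b_\cH,b_y+\eps_m)\le b_{\hPsi}$.

\emph{Part (iii).} Since $T(z_n)=\E[V(z_n,\Phi_n,y_n)\mid\cF_n]$, it is at least as close in $L_2$ to $V(z_n,\Phi_n,y_n)$ as the $\cF_n$-measurable vector $V(z_n,0,0)$ is. So we may take $\sigma_\Psi=\ell(\bar b_\cH,b_y)\,b_y+L_g\sigma_\Delta$.

\emph{Part (i).} Let $c=\max\{\|F\|,\|G\|\}$ and $\bar b=\max\{\bar b_\cH,\bar b_\Lambda\}$. Take $z,z'\in\cZ^{(n)}$ and $\|\Phi\|_4,\|\Phi'\|_4\le\sigma_\Delta$. With $y=h(u,\Phi)$ and $y'=h(u',\Phi')$, the right side of \eqref{e:V} is at most $A(\|u-u'\|+\|\Phi-\Phi'\|_4)+B\|\lambda-\lambda'\|$, where $A=c\,\ell(\bar b,b_y)+L_g+\mu$ and $B=\kappa(b_y)\|F\|+\eta$. By the Cauchy--Schwarz inequality, with $L_\Psi^2=2A^2+B^2$,
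\begin{equation}
\|\nabla\Psi(z,\Phi)-\nabla\Psi(z',\Phi')\|_2^2\le L_\Psi^2\big(\|z-z'\|^2+\|\Phi-\Phi'\|_4^2\big).
\label{e:Lip}
\end{equation}
Now choose $\Phi=\nu(u,\gamma)$ and $\Phi'=\nu(u',\gamma)$, and use (A3) and Jensen's inequality.

\emph{Part (ii).} Let $\mu_\Psi=\min\{\mu,\eta\}$. For $\lambda\ge0$, the Lagrangian is $\mu$-strongly convex in $u$ and $\eta$-strongly concave in $\lambda$, so
\[
\nabla\Psi(z,\Phi)^\tr(z-z')\ge\cL(u,\lambda',\Phi)-\cL(u',\lambda,\Phi)+\tfrac12\mu_\Psi\|z-z'\|^2 .
\]
Add the same inequality with $z$ and $z'$ exchanged, and average over $\Phi=\nu(u,\gamma)$:
\begin{equation}
\E[\nabla\Psi(z,\Phi)-\nabla\Psi(z',\Phi)]^\tr(z-z')\ge\mu_\Psi\|z-z'\|^2 .
\label{e:mono}
\end{equation}
Replacing the second $\Phi$ by $\Phi'=\nu(u',\gamma)$ turns the expectation into $T(z)-T(z')$. By \eqref{e:Lip} and (A3), this changes it by at most $L_\Psi L_\nu\|z-z'\|$ in norm.
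\end{proof}

\noindent\emph{Comparison of constants.}
In \cite{LD26}, $L_\Psi$ and $\mu_\Psi$ are the constants in \eqref{e:Lip} and \eqref{e:mono}, and $\sigma_\Psi^2$ bounds the conditional variance of $\nabla\Psi(z_n,\Phi_n)$. Parts (i)--(iii) follow from these properties alone. The explicit values in \cite[Sec.~4]{LD26} qualify as well. In the notation used there, a termwise comparison gives
\[
A\le L_\Gamma+\bar b\sqrt M L_\Xi+\bar b_\Xi+\mu,\qquad
B\le\bar b_\Xi+\eta,\qquad
\ell(\bar b_\cH,b_y)\,b_y+L_g\sigma_\Delta\le b^\dagger+b^\triangle+b^\diamond .
\]
Hence those values of $L_\Psi$ and $\sigma_\Psi$ are at least ours, while $\mu_\Psi$ is the same.

\begin{proof}[Proof of Lemma~\ref{t:step}]
By (A1), $\cL$ and $\nabla\Psi$ are $O(1+\|\Phi\|^2)$, locally uniformly in $z$, so we may differentiate under the expectation. The first-order conditions for a convex-concave function then say that $\zP_n\in\cU^{(n)}\times\Lambda^{(n)}$ is performatively stable exactly when
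\begin{equation}
T(\zP_n)^\tr(z-\zP_n)\ge0
\label{e:VI}
\end{equation}
for all $z\in\cU^{(n)}\times\Lambda^{(n)}$. Equivalently, $\zP_n$ is a fixed point of $z\mapsto\Proj_{\cU^{(n)}\times\Lambda^{(n)}}\{z-tT(z)\}$ for $t>0$. By Lemma~\ref{t:const}, the squared Lipschitz constant of this map is at most $1-2t\me+t^2K^2$, which is less than $1$ for small $t$. This gives existence and uniqueness.

Inequality \eqref{e:VI} extends to every $z\in\cU^{(n)}\times\R_+^M$, because by \eqref{e:slack} an initial piece of the segment from $\zP_n$ to $z$ lies in $\cU^{(n)}\times\Lambda^{(n)}$.

Let $s:=(0,\theta\lP_n)$ with $\theta:=\max\{1-b_\cH^{(n)}/b_\Lambda^{(n)},0\}$. Then
\[
\|s\|\le\theta b_\Lambda^{(n)}\le\eps_\cH,\qquad
\zP_n-s\in\cU^{(n)}\times\cH^{(n)},\qquad
z_{n+1}+s\in\cU^{(n)}\times\R_+^M .
\]
Test the optimality condition of the projection \eqref{e:alg} at $\zP_n-s$, and test \eqref{e:VI} at $z_{n+1}+s$. With $x:=z_{n+1}-\zP_n$, this gives
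\[
(z_n-\alpha\nabla\hPsi^{(n)}-z_{n+1})^\tr(x+s)\ge0,\qquad
\alpha T(\zP_n)^\tr(x+s)\ge0 .
\]
Add the two inequalities and write $a:=\tz_n-\alpha W_n$:
\[
0\le2(a-x)^\tr(x+s)=\|a\|^2+\|s\|^2-\|x\|^2-\|a-x-s\|^2 .
\]
Therefore $\|x\|^2\le\|a\|^2+\eps_\cH^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $e_n:=\|\tz_n\|_2$ and $\tau:=\alpha\me$. The bounds on the constraint sets give $e_n\le2\sqrt2\,b^{\cU,\cH,\Lambda}$. Parts (i) and (ii) of Lemma~\ref{t:const} force $\me\le K$, so the step-size condition $4\alpha^2K^2<\tau$ implies $\tau<\frac14$.

Split
\[
W_n=[T(z_n)-T(\zP_n)]+[\nabla\Psi(z_n,\Phi_n)-T(z_n)]+[\nabla\hPsi^{(n)}-\nabla\Psi(z_n,\Phi_n)] .
\]
The middle bracket has mean zero given $\cF_n$, so Lemma~\ref{t:const} yields
\[
\E[W_n^\tr\tz_n]\ge\me e_n^2-\delta e_n,\qquad
\|W_n\|_2^2\le3(K^2e_n^2+\sigma_\Psi^2+\delta^2).
\]
For the drift, expand the square of $z_{n+1}-\zP_n=\tz_{n+1}+(\zP_{n+1}-\zP_n)$ to get
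\[
\|z_{n+1}-\zP_n\|_2^2\ge e_{n+1}^2-2\bar\psi e_{n+1} .
\]
Take expectations in Lemma~\ref{t:step}, insert these three bounds, and use $3\alpha^2K^2\le\tau$:
\[
e_{n+1}^2\le(1-\tau)e_n^2+2\alpha\delta e_n+2\bar\psi e_{n+1}+3\alpha^2(\sigma_\Psi^2+\delta^2)+\eps_\cH^2 .
\]
The sequence $\{e_n\}$ is bounded and all coefficients are nonnegative, so taking upper limits gives \eqref{e:quad}.

It remains to read off \eqref{e:MSE}. Put $S:=\alpha\rho_a+\rho_b+\rho_d/\alpha$ and $\beta:=2\bar\psi/\tau$. Divide \eqref{e:quad} by $\tau$ and use $e\le2\sqrt2\,b^{\cU,\cH,\Lambda}$ in the term $2\alpha\delta e$. The result is $e^2\le S+\beta e$. Hence $e\le\beta+\sqrt S$, and
\[
e^2\le S+\beta^2+\beta\sqrt S\le S+\frac{\rho_c}{\alpha}+\beta^2+\frac{2}{\sqrt\tau}\,\beta\sqrt S .
\]
The last expression is the right side of \eqref{e:MSE}, since $\beta^2=b_\circ\rho_c/\alpha^2$ and $2\beta/\sqrt\tau=b_\circ\sqrt{\rho_c}/\alpha^{3/2}$.
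\end{proof}

\section{Conclusions}

The tracking theorem of \cite{LD26} follows from one pathwise inequality and one upper limit. Projecting onto a surrogate dual set adds at most $\eps_\cH^2$ to the usual bound on the squared error of a step. All four sources of error then meet in the quadratic inequality \eqref{e:quad}, which implies \eqref{e:MSE} and improves its surrogate and drift terms.

\end{document}
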